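\documentclass[smallextended,envcountsect,envcountsame]{svjour3}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}

\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\B{\mathbb{B}}
\def\cc{\mathfrak{c}}
\def\tto{\rightrightarrows}
\def\gph{\operatorname{gph}}
\def\dens{\operatorname{dens}}
\let\epsilon\varepsilon

\title{Convex sets as minimizers of smooth convex functions in nonseparable spaces: obstructions, and sharp orders in $\ell_p(\Gamma)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\titlerunning{Minimizers of smooth convex functions in nonseparable spaces}
\institute{}
\maketitle

\begin{abstract}
In a separable Banach space, every nonempty closed convex set is the set of minimizers of a $C^\infty$ convex function. We prove that this theorem of Azagra and Ferrera fails in every reflexive space whose density is at least the continuum. In Hilbert spaces of such density it fails already for twice Fr\'echet differentiable functions. No bound is imposed on the derivatives, and the counterexamples cannot even be described by countably many smooth quasiconvex inequalities. Hence, under the continuum hypothesis, the theorem characterizes separability among reflexive spaces. In the positive direction, we average randomly weighted Moreau envelopes to show that, for $2<p<\infty$ and any set $\Gamma$, every nonempty closed convex subset of $\ell_p(\Gamma)$ is the set of minimizers of a $C^2$ convex function. When $\Gamma$ has at least the cardinality of the continuum, the best order of smoothness in $\ell_p(\Gamma)$ is $0$ for $p=1$, $1$ for $1<p\leq 2$, and $2$ for $2<p<\infty$.
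\end{abstract}

\section{Introduction}

Writing a constraint set as the set of minimizers of a smooth function makes it accessible to differential calculus and to penalty methods. For a convex set, one wants the function to be convex as well. Azagra and Ferrera \cite{AF} proved that in a separable Banach space this is always possible with a $C^\infty$ function, whatever the geometry of the space. Garrido, P\'erez-Aros and Vilches \cite{GPV} extended the result to random multifunctions and to weak$^\ast$-closed sets in duals of separable spaces, and they applied it to the smooth approximation of multifunctions and normal integrands.

The construction of Azagra and Ferrera adds up smooth functions attached to countably many half-spaces. It is therefore confined to the sets called constructible in \cite{BV}, and in a nonseparable Hilbert space not even the origin is constructible. This says nothing about the conclusion, since the origin is the only minimizer of $\|\cdot\|^2$. The conclusion is known to fail in some spaces: by a theorem of H\'ajek \cite{Ha}, no $C^2$ function on $c_0(\Gamma)$ has exactly one minimizer when $\Gamma$ is uncountable. That obstruction comes from the special geometry of $c_0$. It leaves open whether separability is needed in Hilbert spaces, in $L^p$ spaces, or in reflexive spaces in general, where a $C^1$ convex representation always exists.

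In this paper we answer this question for spaces of density at least $\cc=2^{\aleph_0}$. Theorem \ref{Main} shows that every reflexive space of such density contains a closed convex cone which is not the set of minimizers of any $C^\infty$ convex function. In a Hilbert space, one can exclude all twice Fr\'echet differentiable convex functions. The same theorem shows that a weakly compactly generated space of such density admits $C^1$ representations for all its nonempty closed convex sets if and only if it is Asplund. These results use no additional axiom. Under the continuum hypothesis they give a converse to the Azagra--Ferrera theorem for reflexive spaces (Corollary \ref{CorCH}).

The Hilbert case might suggest that order one is always the limit. This is not so. For $2<p<\infty$ and any set $\Gamma$, we prove that the expectation of a randomly weighted Moreau envelope of any proper lower semicontinuous convex function on $\ell_p(\Gamma)$ is of class $C^2$ (Theorem \ref{Envelope}). The two theorems together determine the best order of smoothness in $\ell_p(\Gamma)$ for $1\leq p<\infty$ and $|\Gamma|\geq\cc$ (Theorem \ref{Orders}).

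The main step in the negative result is the construction of a cone which turns \emph{pointwise} positivity of a function outside the cone into \emph{uniform} positivity on prescribed subsets of a separable subspace. Once this is done, we can use classical ideas from the theory of smooth bump functions. These are the exhaustion arguments of Kurzweil \cite{Ku} and of Leach and Whitfield \cite{LW}, the use of the positive cone of $\ell_2$ as an obstacle to uniformly smooth separation, which goes back to Wells \cite{We} (see also \cite{NS}), and a theorem of Deville \cite{De}. In the positive result, the random weights replace convolution along a dense sequence of directions (see, e.g., \cite{FWZ}), which is not available without separability.

Section \ref{Prelim} collects the notation and the known results that we use. Section \ref{Negative} contains the counterexamples, and Section \ref{Positive} the random envelopes and their application to uniform approximation. Section \ref{Lp} gives the exact orders in spaces of $p$-integrable functions. Section \ref{Examples} presents two examples, one of which is an explicit system of linear inequalities. We close with some open questions.

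\section{Mathematical preliminaries}\label{Prelim}

All Banach spaces are real, and $\N=\{1,2,\dots\}$. We write $\B_X$ for the closed unit ball of $X$, $\dens X$ for its density character, and $d(x,S)$ for the distance from $x$ to a set $S$. We say that $X$ \emph{contains} a space $Y$ if a closed subspace of $X$ is isomorphic to $Y$. The space $X$ is \emph{Asplund} if each of its separable subspaces has separable dual. It is \emph{weakly compactly generated} (WCG) if it is the closed linear span of a weakly compact set. Reflexive spaces are WCG and Asplund, and they do not contain $c_0$.

Let $d^\ast(X)$ be the least cardinality of a subset of $X^\ast$ which separates the points of $X$. If $X$ is an infinite-dimensional WCG space, then $d^\ast(X)=\dens X$ (see \cite[Chapter 13]{FHHMZ}).

We denote by $F^1$ and $F^2$ the classes of real-valued functions which are, respectively, once and twice Fr\'echet differentiable at every point. The class $C^{2,+}$ consists of the $C^2$ functions whose second derivative is uniformly continuous on some neighborhood of each point. Thus
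$$C^\infty\subset C^3\subset C^{2,+}\subset C^2\subset F^2\subset C^1\subset F^1.$$
A function is \emph{quasiconvex} if its sublevel sets are convex. A \emph{bump} is a nonzero function with bounded support. For $k\in\{0,1,\dots,\infty\}$, we say that $X$ has \emph{property} $(P_k)$ if every nonempty closed convex subset of $X$ is the set of minimizers of a convex function $f\colon X\to\R$ of class $C^k$.

The following results are known.

\begin{proposition}\label{Known} Let $X$ be a Banach space.
\begin{enumerate}[label=(\roman*)]
\item If $X$ is separable, then it has $(P_\infty)$ \cite[Theorem 1]{AF}.
\item If $X$ is WCG and Asplund, then it has an equivalent norm whose dual norm is locally uniformly rotund \cite[Chapter VII]{DGZ}. For such a norm, $d(\cdot,C)^2$ is $C^1$ for every nonempty closed convex set $C$ \cite[Proposition 2.3]{FHV}. In particular, $X$ has $(P_1)$.
\item If $X$ is infinite-dimensional and has a $C^\infty$ bump, then it contains $c_0$ or $\ell_p$ for some even integer $p$ \cite{De}.
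\item If every Lipschitz convex function on $X$ is a uniform limit of $C^k$ convex functions, then so is every continuous convex function on an open convex subset of $X$ \cite[Theorem 1.2]{AM}.
\end{enumerate}
\end{proposition}

The next lemma is the transfinite form of Mazur's construction of basic sequences (see \cite{HMVZ}). We include the proof because we start from a prescribed subspace.

\begin{lemma}\label{Mazur}
Assume that $d^\ast(X)\geq\cc$, and let $E\subset X$ be a separable closed subspace. Then there are unit vectors $(e_\alpha)_{\alpha<\cc}$ with the following property. If $Y_\alpha$ denotes the closed linear span of $E\cup\{e_\beta\colon\beta<\alpha\}$, then for each $\alpha<\cc$ there is a projection $P_\alpha$ of $Y_\cc$ onto $Y_\alpha$ such that $\|P_\alpha\|\leq1$ and $P_\alpha e_\beta=0$ for $\beta\geq\alpha$. In particular, there are $e_\alpha^\ast\in X^\ast$ with
\begin{equation}\label{biorth}
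e_\alpha^\ast|_E=0,\qquad e_\alpha^\ast(e_\alpha)=1,\qquad e_\alpha^\ast(e_\beta)=0\ \text{ for }\beta\neq\alpha.
\end{equation}
\end{lemma}
\begin{proof}
Suppose that $e_\beta$ is chosen for $\beta<\alpha$. Take $N_\alpha\subset\B_{X^\ast}$ of cardinality at most $\max\{|\alpha|,\aleph_0\}$ such that $\|y\|=\sup_{x^\ast\in N_\alpha}x^\ast(y)$ for $y\in Y_\alpha$. The set $\bigcup_{\beta\leq\alpha}N_\beta$ has cardinality less than $\cc$, so all its elements vanish at some unit vector $e_\alpha$. By construction, $\|y\|\leq\|y+z\|$ whenever $y\in Y_\alpha$ and $z\in\operatorname{span}\{e_\beta\colon\beta\geq\alpha\}$. This gives $P_\alpha$. The operator $P_{\alpha+1}-P_\alpha$ has range $\R e_\alpha$, and $e_\alpha^\ast$ is a Hahn--Banach extension of its coefficient. \qed
\end{proof}

We also use a standard maximality principle.

\begin{lemma}\label{Zorn}
Let $D$ be a nonempty closed subset of a Banach space, partially ordered by $\preceq$, such that $\{u'\in D\colon u\preceq u'\}$ is closed for every $u\in D$. Suppose that there are a bounded function $\sigma\colon D\to\R$ and constants $c,r>0$ with
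$$c\|u'-u\|^r\leq\sigma(u')-\sigma(u)\quad\text{whenever }u\preceq u'.$$
Then $D$ has a maximal element.
\end{lemma}
\begin{proof}
The function $\sigma$ converges along every nonempty chain. Hence the chain is a Cauchy net, and its limit is an upper bound for it. Zorn's lemma applies. \qed
\end{proof}

\section{Convex sets which are not minimizers of smooth convex functions}\label{Negative}

This section contains our main result. It excludes the following kind of representation, which is much weaker than being a set of minimizers.

\begin{definition}[description]
A \emph{description} of a set $C\subset X$ is a sequence of continuous quasiconvex functions $f_n\colon X\to\R$ such that
$$C=\{x\in X\colon f_n(x)\leq0\text{ for all }n\in\N\}.$$
It is a description \emph{of class} $\mathcal F$ if every $f_n$ belongs to $\mathcal F$.
\end{definition}

If $C\neq\emptyset$ is the set of minimizers of a continuous convex function $f$, then the constant sequence $f-\min f$ is a description of $C$.

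\begin{theorem}\label{Main}
Let $X$ be a Banach space with $d^\ast(X)\geq\cc$, for instance a reflexive or WCG space with $\dens X\geq\cc$. In each of the following cases there is a closed convex cone $C\subset X$ which has no description of class $\mathcal F$:
\begin{enumerate}[label=(\alph*)]
\item $X$ is not Asplund, and $\mathcal F=F^1$.
\item $X$ contains $\ell_p$ for some $1<p\leq2$, and $\mathcal F=F^2$.
\item $X$ contains $\ell_p$ for some $2<p<\infty$, and $\mathcal F=C^{2,+}$.
\item $X$ does not contain $c_0$, and $\mathcal F=C^\infty$.
\end{enumerate}
In particular, $C$ is not the set of minimizers of any convex function in $\mathcal F$.
\end{theorem}

\begin{proof}
Let $\theta\colon\R\to[0,\infty)$ be a nondecreasing $C^\infty$ function which vanishes exactly on $(-\infty,0]$. Replacing $f_n$ by $\theta\circ f_n$ preserves quasiconvexity and each of the four classes. We may therefore assume that the functions in a description of $C$ are nonnegative and vanish on $C$. We proceed through seven claims.

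\medskip\noindent{\bf Claim 1:} \emph{If $(f_n)$ is a description of a closed convex cone $C$, then}
\begin{equation}\label{monotone}
f_n(x+c)\leq f_n(x)\quad\text{for all }x\in X,\ c\in C,\ n\in\N.
\end{equation}

\noindent\emph{Proof of Claim 1}: For $s\in(0,1)$, quasiconvexity gives
$$f_n((1-s)x+c)\leq\max\{f_n(x),f_n(c/s)\}=f_n(x).$$
Now let $s\to0$.

\medskip\noindent{\bf Claim 2:} \emph{Let $E\subset X$ be a separable closed subspace, let $A\subset E$, and let $(U_t)_{t\in T}$ be a family of subsets of $E$ with $|T|\leq\cc$. Suppose that for every $t\in T$ there are $\lambda_t\in E^\ast$ and $b_t\in\R$ such that
\begin{equation}\label{separation}
\lambda_t\leq0\text{ on }A,\qquad\lambda_t\geq1\text{ on }U_t,\qquad\lambda_t\geq-b_t\text{ on }\bigcup_{s\in T}U_s.
\end{equation}
Then there is a closed convex cone $C\subset X$ containing $A$ with the following property: for every description $(f_n)$ of $C$ and every $t\in T$, there is $n$ such that $\inf_{U_t}f_n>0$.}

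\noindent\emph{Proof of Claim 2}: By Lemma \ref{Mazur}, there are unit vectors $e_t$ and functionals $e_t^\ast$ satisfying \eqref{biorth}, indexed by $T$ and by one additional index $o\notin T$. Put $z_t:=e_t+e_o$. Let $C$ be the closed convex cone generated by
$$A\cup\bigcup_{t\in T}(z_t-U_t).$$
We show that $z_t\notin C$. Extend $\lambda_t$ to an element of $X^\ast$ and set
$$\Lambda_t:=\lambda_t-(2\|\lambda_t\|+b_t)e_o^\ast+c_te_t^\ast,$$
where $c_t\in\R$ is chosen so that $\Lambda_t(z_t)=1$. Since $\Lambda_t=\lambda_t$ on $E$, we have $\Lambda_t\leq0$ on $A$ and on $z_t-U_t$. If $s\neq t$, then
$$\Lambda_t(z_s)=\lambda_t(z_s)-2\|\lambda_t\|-b_t\leq-b_t,$$
so $\Lambda_t\leq0$ on $z_s-U_s$ as well. Therefore $\Lambda_t\leq0$ on $C$, and $z_t\notin C$.

Given a description of $C$, choose $n$ with $f_n(z_t)>0$. For every $u\in U_t$, inequality \eqref{monotone} with $c=z_t-u$ gives $f_n(u)\geq f_n(z_t)$.

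\medskip\noindent{\bf Claim 3:} \emph{Assertion (a) holds.}

\noindent\emph{Proof of Claim 3}: Let $E$ be a separable closed subspace with nonseparable dual. Choose $\epsilon>0$ such that $\B_{E^\ast}$ cannot be covered by countably many balls of radius $4\epsilon$, and call a set \emph{small} if it can be so covered. In the weak$^\ast$ topology, $\B_{E^\ast}$ is compact and metrizable. Hence the union of its small relatively open subsets is small. The complement $K$ of this union is a nonempty compact set of cardinality at most $\cc$, and no nonempty relatively open subset of $K$ is small.

Apply Claim 2 with $A=\{0\}$, $T=K$, and
$$U_{x^\ast}:=\{u\in\B_E\colon x^\ast(u)>\epsilon\},\qquad\lambda_{x^\ast}:=x^\ast/\epsilon.$$
Suppose that the resulting cone has a description $(f_n)$ of class $F^1$. The sets
$$\{x^\ast\in K\colon f_n\geq1/m\text{ on }U_{x^\ast}\},\qquad n,m\in\N,$$
are weak$^\ast$-closed and cover $K$. By Baire's theorem, one of them contains a nonempty relatively open set $V\subset K$. For the corresponding $n$ and $m$, put $f:=f_n|_E$ and $\sigma(u):=\sup_{x^\ast\in V}x^\ast(u)$. Then $\sigma$ is $1$-Lipschitz, $\sigma(0)=f(0)=0$, and
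\begin{equation}\label{rough}
u\in\B_E,\ \sigma(u)>\epsilon\quad\Longrightarrow\quad f(u)\geq1/m.
\end{equation}
Let $\eta:=1/(4\epsilon m)$, and write $u\preceq u'$ if
$$2\epsilon\|u'-u\|\leq\sigma(u')-\sigma(u)\quad\text{and}\quad f(u')-f(u)\leq\eta(\sigma(u')-\sigma(u)).$$
By Lemma \ref{Zorn}, the set $D:=\{u\in E\colon0\preceq u,\ \sigma(u)\leq2\epsilon\}$ has a maximal element $u$. We have $\|u\|\leq1$ and $f(u)\leq1/(2m)$, so $\sigma(u)\leq\epsilon$ by \eqref{rough}.

Choose $\delta\in(0,\epsilon)$ such that $f(u+\delta h)-f(u)\leq2\epsilon\eta\delta$ for all unit vectors $h\in\ker Df(u)$. The set $\{x^\ast\in V\colon x^\ast(u)>\sigma(u)-\epsilon\delta\}$ is not small. It therefore contains a functional $x^\ast$ whose distance to $\R\,Df(u)$ exceeds $3\epsilon$. This distance is the norm of $x^\ast$ on $\ker Df(u)$, so $x^\ast(h)>3\epsilon$ for some unit vector $h\in\ker Df(u)$. Then
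$$\sigma(u)+2\epsilon\delta\leq\sigma(u+\delta h)\leq2\epsilon.$$
Thus $u\preceq u+\delta h\in D$, which contradicts maximality.

\medskip\noindent{\bf Claim 4:} \emph{Let $(E_j)_{j\in\N}$ be separable closed subspaces of $X$ with closed linear span $E$. Suppose that there are bounded projections $Q_j$ of $E$ onto $E_j$ which vanish on $E_i$ for $i\neq j$. Let $\epsilon>0$, let $A_j\subset E_j$ be closed convex cones, and let $S_j\subset\B_{E_j}$ be nonempty sets with $d(u,A_j)\geq\epsilon$ for all $u\in S_j$. Put $R_j:=2^j\|Q_j\|$. Then there is a closed convex cone $C\supset\bigcup_jA_j$ such that every description $(f_n)$ of $C$ satisfies}
\begin{equation}\label{uniform}
\inf_{u\in S_j}f_n(R_ju)>0\quad\text{for some }n,j\in\N.
\end{equation}

\noindent\emph{Proof of Claim 4}: The set $T:=\prod_jS_j$ has cardinality at most $\cc$. Given $t=(u_j)\in T$, the Hahn--Banach theorem provides $y_j^\ast\in E_j^\ast$ with $\|y_j^\ast\|\leq1/\epsilon$, $y_j^\ast\leq0$ on $A_j$, and $y_j^\ast(u_j)\geq1$. Define
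$$U_t:=\{R_ju_j\colon j\in\N\},\qquad\lambda_t:=\sum_{j\in\N}R_j^{-1}\,y_j^\ast\circ Q_j.$$
The series converges in $E^\ast$, and $\lambda_t(R_ju)=y_j^\ast(u)$ for $u\in E_j$. Hence \eqref{separation} holds with $A=\bigcup_jA_j$ and $b_t=1/\epsilon$. Let $C$ be the cone given by Claim 2.

Suppose that \eqref{uniform} fails for some description of $C$. Take a sequence $(n_j)$ in which every positive integer occurs infinitely often, and choose $u_j\in S_j$ with $f_{n_j}(R_ju_j)<1/j$. For $t=(u_j)$ we get $\inf_{U_t}f_n=0$ for all $n$. This contradicts Claim 2.

\medskip\noindent{\bf Claim 5:} \emph{Let $Y:=\ell_p$ if $1<p\leq2$, and $Y:=(\sum_{n}\ell_2^n)_{\ell_p}$ if $2<p<\infty$. Order $Y$ coordinatewise, with positive cone $Y_+$. Let $f\colon Y\to\R$ be nondecreasing with $f(0)=0$. Assume that $f\in F^2$ if $p\leq2$, and that $f\in C^{2,+}$ if $p>2$. Then for all $R,\eta>0$ there is $u\in Y_+$ with $\|u\|=R$ and $f(u)\leq\eta R^p$.}

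\noindent\emph{Proof of Claim 5}: In both cases,
\begin{equation}\label{superadd}
\|u+h\|^p\geq\|u\|^p+\|h\|^p\quad\text{for all }u,h\in Y_+.
\end{equation}
By Lemma \ref{Zorn}, the set $D:=\{u\in Y_+\colon\|u\|\leq R,\ f(u)\leq\eta\|u\|^p\}$ has a maximal element $u$. Suppose that $\|u\|<R$. We will find $h\in Y_+$ such that
\begin{equation}\label{step}
0<\|h\|\leq R-\|u\|\quad\text{and}\quad f(u+h)-f(u)\leq\eta\|h\|^p.
\end{equation}
By \eqref{superadd}, this gives $u+h\in D$, which is a contradiction.

For $y\in Y$ and $v\in Y_+$ we have $f(y-v)\leq f(y)$, and therefore
\begin{equation}\label{odd}
f(y+v)-f(y)\leq f(y+v)-f(y-v)=:2Df(y)v+r(y,v).
\end{equation}
The second-order terms of the two Taylor expansions cancel, so $r(y,v)=o(\|v\|^2)$ as $v\to0$, for each fixed $y$.

Let $p\leq2$. Choose $0<\delta\leq\min\{1,R-\|u\|\}$ such that $|r(u,v)|\leq\eta\delta^2/2$ whenever $\|v\|=\delta$. The unit vector basis $(e_i)$ of $\ell_p$ is weakly null, so $2\delta Df(u)e_i\leq\eta\delta^2/2$ for some $i$. Since $\delta^2\leq\delta^p$, the vector $h=\delta e_i$ satisfies \eqref{step}.

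Let $p>2$. Choose $0<\delta\leq R-\|u\|$ such that, on $u+2\delta\B_Y$, the derivative $Df$ is bounded by some $L$ and $D^2f$ has a nondecreasing modulus of continuity $\kappa$. Taylor's formula with integral remainder gives
$$|r(y,v)|\leq\kappa(2\|v\|)\|v\|^2\quad\text{for }\|y-u\|\leq\delta,\ \|v\|\leq\delta.$$
Take integers $n>N\geq1$, and let $e_1,\dots,e_n$ be the basis of the block $\ell_2^n$. On the ball above, $\sum_{i\leq n}|Df(y)e_i|^2\leq L^2$. Starting from $y_0=u$, we can thus choose distinct indices $i_1,\dots,i_N$ successively so that
$$|Df(y_{k-1})e_{i_k}|\leq\frac{L}{\sqrt{n-N}},\qquad y_k:=y_{k-1}+\frac{\delta}{\sqrt N}e_{i_k}.$$
Here $\|y_k-u\|=\delta\sqrt{k/N}$. Put $h:=y_N-u$, so that $\|h\|=\delta$. Adding \eqref{odd} over the $N$ steps yields
$$f(u+h)-f(u)\leq2L\delta\sqrt{\frac{N}{n-N}}+\delta^2\kappa\Big(\frac{2\delta}{\sqrt N}\Big).$$
If we take first $N$ and then $n$ large enough, the right-hand side is at most $\eta\delta^p$. This proves \eqref{step}.

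\medskip\noindent{\bf Claim 6:} \emph{Assertions (b) and (c) hold.}

\noindent\emph{Proof of Claim 6}: Let $Y$ be as in Claim 5. By Khintchine's inequality, the spaces $\ell_2^n$ embed into $\ell_p$ with constants independent of $n$. Hence the $\ell_p$-sum $\ell_p(Y)$ of countably many copies of $Y$ embeds into $\ell_p$. So there are $\epsilon>0$ and a linear map $J\colon\ell_p(Y)\to X$ with $\epsilon\|y\|\leq\|Jy\|\leq\|y\|$. Let $J_j$ be the restriction of $J$ to the $j$-th copy of $Y$, and put
$$E_j:=J_j(Y),\qquad A_j:=-J_j(Y_+),\qquad S_j:=\{J_ju\colon u\in Y_+,\ \|u\|=1\}.$$
By \eqref{superadd}, these sets satisfy the hypotheses of Claim 4. Suppose that the resulting cone has a description $(f_n)$ of class $\mathcal F$. By \eqref{monotone}, each function $f_n\circ J_j$ is nondecreasing, and it vanishes at the origin. Claim 5 then gives $\inf_{u\in S_j}f_n(R_ju)=0$ for all $n$ and $j$. This contradicts \eqref{uniform}.

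\medskip\noindent{\bf Claim 7:} \emph{Assertion (d) holds.}

\noindent\emph{Proof of Claim 7}: Apply Lemma \ref{Mazur} to the subspace $\{0\}$. Take countable limit ordinals $\alpha_1<\alpha_2<\cdots$, and let $E_j$ be the closed linear span of $\{e_\alpha\colon\alpha_j\leq\alpha<\alpha_{j+1}\}$. These spaces are infinite-dimensional. We apply Claim 4 with $Q_j$ the restriction of $P_{\alpha_{j+1}}-P_{\alpha_j}$, with $A_j=\{0\}$, and with $S_j$ the unit sphere of $E_j$.

If the resulting cone has no description of class $C^\infty$, we are done. Otherwise, by \eqref{uniform}, some $E_j$ carries a nonnegative quasiconvex $C^\infty$ function $f$ with $f(0)=0$ and $f\geq\eta>0$ on the sphere of radius $R_j$. By quasiconvexity, $f(x)\geq\eta$ whenever $\|x\|\geq R_j$. Hence $\theta(\eta-f)$ is a $C^\infty$ bump on $E_j$. Since $X$ does not contain $c_0$, Proposition \ref{Known}(iii) shows that it contains $\ell_p$ for some even integer $p$. Now (b) or (c) supplies the required cone. \qed
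\end{proof}

\begin{remark}\label{RemL1}
In (a), (b) and (c), the assumption $d^\ast(X)\geq\cc$ was used only to obtain a system \eqref{biorth} of cardinality $\cc$ for each separable subspace $E$. Such a system also exists in $\ell_1(\Gamma)$ when $|\Gamma|\geq\cc$, because $E$ is supported on countably many coordinates. Thus this space contains a closed convex cone with no description of class $F^1$.
\end{remark}

\begin{remark}\label{RemNon}
In Theorem \ref{Main}, the cardinal $\cc$ can be replaced by $\operatorname{non}(\mathcal M)$, the least cardinality of a nonmeager subset of $\R$, or equivalently of any nonempty perfect Polish space. Indeed, Lemma \ref{Mazur} and Claim 2 work for any uncountable cardinal. In Claim 3, let $T$ be a nonmeager subset of $K$. In Claim 4, fix a dense sequence in each $S_j$, so that every element of $\N^\N$ determines a sequence $(u_j)$, and let $T$ be a nonmeager subset of $\N^\N$. If \eqref{uniform} fails, then the elements $t$ with $\inf_{U_t}f_n=0$ for all $n$ form a dense $G_\delta$ set, which meets $T$.
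\end{remark}

Theorem \ref{Main} and Proposition \ref{Known}(i)--(ii) immediately give the following characterizations. The first one needs no set-theoretic assumption.

\begin{corollary}\label{CorWCG}
A WCG space of density at least $\cc$ has $(P_1)$ if and only if it is Asplund.
\end{corollary}

\begin{corollary}\label{CorCH}
Assume the continuum hypothesis.
\begin{enumerate}[label=(\alph*)]
\item A reflexive space, or more generally a WCG space which does not contain $c_0$, has $(P_\infty)$ if and only if it is separable.
\item A Hilbert space has $(P_2)$ if and only if it is separable.
\item A WCG space has $(P_1)$ if and only if it is separable or Asplund.
\end{enumerate}
\end{corollary}

\section{Approximation of convex sets and functions by random envelopes}\label{Positive}

We now show that $C^{2,+}$ cannot be replaced by $C^2$ in Theorem \ref{Main}(c). Throughout this section, $\Gamma$ is an arbitrary nonempty set, $2<p<\infty$, $q=p/(p-1)$ and $X=\ell_p(\Gamma)$. Products of families indexed by $\Gamma$ are taken coordinatewise.

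Let $\Omega:=[1,2]^\Gamma$, with the product topology and the product $\mu$ of the Lebesgue measures. Only continuous functions will be integrated over this compact space. Given a proper lower semicontinuous convex function $g\colon X\to\R\cup\{+\infty\}$ and $\omega\in\Omega$, put
\begin{equation}\label{defenv}
g_\omega(x):=\min_{z\in X}\Big\{g(x-z)+\frac1p\sum_{\gamma\in\Gamma}\omega_\gamma^{1-p}|z_\gamma|^p\Big\}.
\end{equation}
An individual function $g_\omega$ need not be twice differentiable, even for $g=|\cdot|$ on $\R$.

\begin{theorem}\label{Envelope}
Let $2<p<\infty$, and let $g$ be a proper lower semicontinuous convex function on $\ell_p(\Gamma)$. Then $(x,\omega)\mapsto g_\omega(x)$ is continuous, and
$$G(x):=\int_\Omega g_\omega(x)\,\mu(d\omega)$$
is a convex function of class $C^2$ on $\ell_p(\Gamma)$.
\end{theorem}

\begin{proof}
The space $X$ is reflexive and $g$ has a continuous affine minorant. So the minimum in \eqref{defenv} is attained, and the minimizer is unique by strict convexity. Write it as $z=\omega v$, where $v=v(x,\omega)\in X$. Let $\jmath\colon X\to X^\ast=\ell_q(\Gamma)$ be the continuous map $\jmath(v)_\gamma:=|v_\gamma|^{p-2}v_\gamma$. Then $v(x,\omega)$ is the only solution of
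\begin{equation}\label{optimality}
\jmath(v)\in\partial g(x-\omega v),
\end{equation}
and $\xi(x,\omega):=\jmath(v(x,\omega))$ is a subgradient of the convex function $g_\omega$ at $x$. It follows from \eqref{optimality} that
\begin{equation}\label{characteristic}
v\big(x+(\omega'-\omega)v(x,\omega),\,\omega'\big)=v(x,\omega)\quad\text{for all }\omega,\omega'\in\Omega.
\end{equation}
Thus a change of weights acts as a translation of $x$. This is why averaging over the weights has a smoothing effect. Put $\alpha:=(p-2)/2>0$.

\medskip\noindent{\bf Claim 1:} \emph{Let $v=v(x,\omega)$ and $v'=v(x+h,\omega)$. For $k\in X$, set
$$[k]^2:=(p-1)\sum_{\gamma\in\Gamma}\max\{|v_\gamma|,|v'_\gamma|\}^{p-2}k_\gamma^2.$$
Then}
\begin{align}
|\langle\jmath(v')-\jmath(v),k\rangle|&\leq[h]\,[k],\label{bilinear}\\
2^{2-p}\|v'-v\|^p&\leq(\|v\|^{p-1}+\|v'\|^{p-1})\|h\|.\label{holder}
\end{align}

\noindent\emph{Proof of Claim 1}: Put $w:=v'-v$ and write $\jmath(v')_\gamma-\jmath(v)_\gamma=d_\gamma w_\gamma$, with $d_\gamma=0$ if $w_\gamma=0$. The elementary estimates for the function $r\mapsto|r|^{p-2}r$ give
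$$2^{2-p}|w_\gamma|^{p-2}\leq d_\gamma\leq(p-1)\max\{|v_\gamma|,|v'_\gamma|\}^{p-2}.$$
By \eqref{optimality} and the monotonicity of $\partial g$, we have $\langle\jmath(v')-\jmath(v),h-\omega w\rangle\geq0$. Since $\omega_\gamma\geq1$,
$$\sum_\gamma d_\gamma w_\gamma^2\leq\langle\jmath(v')-\jmath(v),h\rangle=\sum_\gamma d_\gamma w_\gamma h_\gamma.$$
This yields \eqref{holder}. By the Cauchy--Schwarz inequality, it also yields $\sum d_\gamma w_\gamma^2\leq\sum d_\gamma h_\gamma^2\leq[h]^2$. Applying the Cauchy--Schwarz inequality to $\sum d_\gamma w_\gamma k_\gamma$, we obtain \eqref{bilinear}.

We also record that, by H\"older's inequality,
\begin{equation}\label{tail}
[k]\leq\sqrt{p-1}\,\big(\|v1_S\|+\|v'1_S\|\big)^{\alpha}\|k\|\quad\text{if $k$ is supported on }S\subset\Gamma.
\end{equation}

\medskip\noindent{\bf Claim 2:} \emph{The maps $v$, $\xi$ and $(x,\omega)\mapsto g_\omega(x)$ are continuous on $X\times\Omega$. For $x$ in a bounded set, $v$ is bounded and $\xi$ is Lipschitz in $x$, uniformly in $\omega$. Moreover, $G$ is $C^1$, with derivative $\Xi(x):=\int_\Omega\xi(x,\omega)\,\mu(d\omega)$.}

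\noindent\emph{Proof of Claim 2}: Let $\mathbf 1\in\Omega$ be the constant weight, and put $\bar v:=v(0,\mathbf 1)$ and $x_\omega:=(\omega-\mathbf 1)\bar v$. By \eqref{characteristic}, $v(x_\omega,\omega)=\bar v$. Hence \eqref{holder} gives
$$2^{2-p}\|v(x,\omega)-\bar v\|^p\leq\big(\|v(x,\omega)\|^{p-1}+\|\bar v\|^{p-1}\big)\big(\|x\|+\|\bar v\|\big),$$
which proves boundedness. By \eqref{bilinear}--\eqref{tail}, on bounded sets $v$ is then H\"older continuous in $x$ and $\xi$ is Lipschitz in $x$, uniformly in $\omega$.

If $(x',\omega')\to(x,\omega)$, then $x'-x-(\omega'-\omega)v(x,\omega)\to0$ in norm. By \eqref{characteristic} and the H\"older estimate, $v(x',\omega')\to v(x,\omega)$. So $v$ and $\xi$ are continuous. A convex function with a continuous selection of subgradients is $C^1$. Therefore $Dg_\omega=\xi(\cdot,\omega)$, and
$$g_\omega(x)=g(-\bar v)+\frac1p\sum_\gamma\omega_\gamma|\bar v_\gamma|^p+\int_0^1\big\langle\xi(x_\omega+s(x-x_\omega),\omega),\,x-x_\omega\big\rangle\,ds$$
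is continuous in $(x,\omega)$. Finally, $G$ is convex and $\Xi$ is a continuous selection of its subgradients.

\medskip\noindent{\bf Claim 3:} \emph{For all $\beta,\gamma\in\Gamma$, the coordinate $\Xi_\beta$ has at every $x$ a derivative $H_{\beta\gamma}(x)$ in the direction of the unit vector $e_\gamma$, and $H_{\beta\gamma}$ is continuous on $X$.}

\noindent\emph{Proof of Claim 3}: We let $x$ range over a fixed open ball. The letter $L$ denotes constants which depend only on $g$, $p$ and this ball. Write $\omega=(s,\tilde\omega)$, where $s=\omega_\gamma$. For fixed $x$ and $\tilde\omega$, put
$$\Phi(t,s):=\xi_\beta(x+te_\gamma,s,\tilde\omega),\qquad V(t,s):=v_\gamma(x+te_\gamma,s,\tilde\omega).$$
By \eqref{characteristic},
$$\Phi\big(t+(s'-s)V(t,s),s'\big)=\Phi(t,s)\quad\text{for all }s,s'\in[1,2].$$
By Claim 2, for bounded $t$ the function $V$ is bounded and $\Phi$ is Lipschitz in $t$. The last identity then shows that $\Phi$ is Lipschitz in $s$. So $\Phi$ is $L$-Lipschitz on $[-1,1]\times[1,2]$, and it is differentiable almost everywhere by Rademacher's theorem. At each interior point of differentiability, the same identity and \eqref{bilinear} give, respectively,
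$$\partial_s\Phi+V\partial_t\Phi=0\qquad\text{and}\qquad|\partial_t\Phi|\leq L|V|^\alpha.$$
For $\epsilon>0$, let $a_\epsilon(r):=r/\max\{r^2,\epsilon^2\}$. This function is continuous, $0\leq ra_\epsilon(r)\leq1$, and $ra_\epsilon(r)=1$ for $|r|\geq\epsilon$. Consequently,
\begin{equation}\label{transport}
|\partial_t\Phi+a_\epsilon(V)\partial_s\Phi|=\big(1-Va_\epsilon(V)\big)|\partial_t\Phi|\leq L\epsilon^\alpha\quad\text{a.e.}
\end{equation}
Define
$$I_\epsilon(x,\tilde\omega):=-\int_1^2a_\epsilon\big(v_\gamma(x,s,\tilde\omega)\big)\,\partial_s\xi_\beta(x,s,\tilde\omega)\,ds.$$
This function is continuous. Indeed, along a convergent net of pairs $(x,\tilde\omega)$, the functions $a_\epsilon(v_\gamma)$ and $\xi_\beta$ converge uniformly in $s$. The latter are equi-Lipschitz in $s$, so their derivatives are bounded and converge weakly$^\ast$ in $L^\infty(1,2)$.

Let $H^\epsilon(x)$ be the integral of $I_\epsilon(x,\tilde\omega)$ with respect to $\tilde\omega$. It is continuous in $x$, because $\tilde\omega$ ranges over a compact space. Integrating \eqref{transport} in $(t,s)$, and then integrating the result in $\tilde\omega$, we get for $|\tau|\leq1$
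\begin{equation}\label{primitive}
\Big|\Xi_\beta(x+\tau e_\gamma)-\Xi_\beta(x)-\int_0^\tau H^\epsilon(x+te_\gamma)\,dt\Big|\leq L\epsilon^\alpha|\tau|.
\end{equation}
Compare \eqref{primitive} for $\epsilon$ and $\epsilon'$, divide by $|\tau|$, and let $\tau\to0$. This gives $|H^\epsilon-H^{\epsilon'}|\leq L(\epsilon^\alpha+\epsilon'^\alpha)$ on the ball. Hence, as $\epsilon\to0$, the functions $H^\epsilon$ converge uniformly on bounded sets to a continuous function $H_{\beta\gamma}$. Passing to the limit in \eqref{primitive} proves the claim.

\medskip\noindent{\bf Claim 4:} \emph{$G$ is of class $C^2$.}

\noindent\emph{Proof of Claim 4}: For finitely supported $h,k\in X$, put
$$B_x(h,k):=\sum_{\beta,\gamma}H_{\beta\gamma}(x)h_\gamma k_\beta.$$
The partial derivatives in Claim 3 are continuous, so $B_x(h,k)$ is the derivative of $\langle\Xi(\cdot),k\rangle$ at $x$ in the direction $h$. Since $\Xi$ is locally Lipschitz, $B_x$ extends to a bounded bilinear form on $X$.

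Fix $x_0\in X$ and $\epsilon>0$. The set $v(x_0,\Omega)$ is norm compact, and $v$ is continuous in $x$ uniformly in $\omega$. So there are a finite set $F\subset\Gamma$ and an open neighborhood $U\subset x_0+\B_X$ of $x_0$ such that
$$\|v(x,\omega)1_{\Gamma\setminus F}\|\leq\epsilon\quad\text{for all }(x,\omega)\in U\times\Omega.$$
By \eqref{bilinear} and \eqref{tail}, if $x\in U$ and one of $h,k$ vanishes on $F$, then $|B_x(h,k)|\leq L\epsilon^\alpha\|h\|\|k\|$, with $L$ independent of $\epsilon$. Thus, on $U$, the form $B_x$ is within $2L\epsilon^\alpha$ of the form $(h,k)\mapsto B_x(h1_F,k1_F)$. The latter involves finitely many functions $H_{\beta\gamma}$, so it is norm continuous in $x$. Since $\epsilon$ is arbitrary, $x\mapsto B_x$ is norm continuous at $x_0$.

Finally, the identity
$$\langle\Xi(x+h)-\Xi(x),k\rangle=\int_0^1B_{x+th}(h,k)\,dt$$
holds for finitely supported $h$ and $k$, and hence for all $h,k\in X$ by continuity. Therefore $\Xi$ is Fr\'echet differentiable, with continuous derivative $B_x$. \qed
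\end{proof}

Applied to an indicator function, the theorem gives a representation with a two-sided error bound.

\begin{corollary}\label{CorSets}
Let $2<p<\infty$ and let $\Gamma$ be any set. For every nonempty closed convex set $C\subset\ell_p(\Gamma)$ there is a $C^2$ convex function $\varphi$ such that
$$2^{1-p}d(x,C)^p\leq\varphi(x)\leq d(x,C)^p\quad\text{for all }x\in\ell_p(\Gamma).$$
In particular, $\ell_p(\Gamma)$ has $(P_2)$.
\end{corollary}
\begin{proof}
Let $g$ be $0$ on $C$ and $+\infty$ elsewhere, and take $\varphi:=pG$. The bounds follow from $2^{1-p}\leq\omega_\gamma^{1-p}\leq1$. \qed
\end{proof}

Azagra and Mudarra \cite[Open Problem 1.4]{AM} asked whether Lipschitz convex functions on a space with a $C^m$ norm can be approximated uniformly by $C^m$ convex functions. For $\ell_p(\Gamma)$ with $2<p<\infty$, the answer depends on $m$.

\begin{corollary}\label{CorApprox}
Let $2<p<\infty$.
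\begin{enumerate}[label=(\alph*)]
\item Every continuous convex function on an open convex subset of $\ell_p(\Gamma)$ is a uniform limit of $C^2$ convex functions.
\item If $\Gamma$ is infinite, there is a Lipschitz convex function $g$ on $\ell_p(\Gamma)$ such that $f-g$ is unbounded for every convex function $f$ of class $C^3$.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) If $g$ is convex and $L$-Lipschitz on $X$, then Young's inequality gives $g-2L^q/q\leq G\leq g$. Apply this to $\lambda g$, with $\lambda>0$, and divide by $\lambda$. The error becomes $2\lambda^{q-1}L^q/q$, which tends to $0$ as $\lambda\to0$. Proposition \ref{Known}(iv) completes the proof.

(b) Let $Y$ be as in Claim 5 of the proof of Theorem \ref{Main}, and let $J\colon Y\to X$ be a linear embedding with $\|Jy\|\geq\|y\|$. Put $A:=-J(Y_+)$ and $g:=d(\cdot,A)$. Suppose that $f$ is convex and $C^3$, and that $f-g$ is bounded. Then $f$ is bounded above on each ray $x+[0,\infty)a$ with $a\in A$, so it is nonincreasing along that ray. Hence Claim 5 applies to $f\circ J-f(0)$. It gives vectors $u\in Y_+$ of arbitrarily large norm with $f(Ju)\leq f(0)+1$. But $g(Ju)\geq\|u\|$ by \eqref{superadd}, which is a contradiction. \qed
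\end{proof}

\section{The exact order of smoothness in spaces of $p$-integrable functions}\label{Lp}

Every Banach space has $(P_0)$, as the distance function shows. We say that $X$ has \emph{order} $k$ if it has $(P_k)$ but not $(P_{k+1})$.

\begin{theorem}\label{Orders}
Let $1\leq p<\infty$.
\begin{enumerate}[label=(\alph*)]
\item If $|\Gamma|\geq\cc$, then $\ell_p(\Gamma)$ has order $0$ for $p=1$, order $1$ for $1<p\leq2$, and order $2$ for $p>2$.
\item If $\nu$ is a non-atomic probability measure and $\dens L^p(\nu)\geq\cc$, then $L^p(\nu)$ has order $0$ for $p=1$ and order $1$ for $p>1$.
\end{enumerate}
\end{theorem}
\begin{proof}
For $p=1$, assertion (a) is Remark \ref{RemL1}. Assertion (b) follows from Corollary \ref{CorWCG}, because $L^1(\nu)$ is WCG and contains $\ell_1$, so it is not Asplund.

For $p>1$ all these spaces are reflexive, and so they have $(P_1)$. By Khintchine's inequality, $L^p(\nu)$ contains $\ell_2$. Theorem \ref{Main}(b) therefore excludes $(P_2)$ for $L^p(\nu)$, and also for $\ell_p(\Gamma)$ when $p\leq2$. When $p>2$, the space $\ell_p(\Gamma)$ has $(P_2)$ by Corollary \ref{CorSets}, and it fails $(P_3)$ by Theorem \ref{Main}(c). \qed
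\end{proof}

\begin{remark}
The order is not determined by the smoothness of the norm. The spaces $\ell_2(\Gamma)$, $\ell_4(\Gamma)$ and $L^4(\nu)$ all have norms of class $C^\infty$ away from the origin. Under the assumptions of Theorem \ref{Orders}, their orders are $1$, $2$ and $1$.
\end{remark}

\section{Examples in Optimization Theory}\label{Examples}

The first example shows that, in a Hilbert space, the obstruction occurs for an explicit multifunction given by linear inequalities.

\begin{example}[A parametric system of linear inequalities]
Let $T$ be the positive cone of $\ell_2$, regarded as an index set of cardinality $\cc$. Define $M\colon\ell_2\tto\ell_2(T)$ by
$$M(u):=\{y\in\ell_2(T)\colon y_t+\langle t,u\rangle\leq0\text{ for all }t\in T\}.$$
Its graph is a closed convex cone in the Hilbert space $\ell_2\times\ell_2(T)$. We claim that it has no description of class $F^2$.

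Suppose that $(f_n)$ is such a description, with $f_n\geq0$. The graph contains $(-u,0)$ for every $u\in T$, so each $f_n(\cdot,0)$ is nondecreasing by \eqref{monotone}. Let $(n_j)$ take every value in $\N$ infinitely often. By Claim 5 of the proof of Theorem \ref{Main}, there are $u_j\in T$ with $\|u_j\|=2^j$ and $f_{n_j}(u_j,0)\leq1/j$. Put $t:=\sum_j4^{-j}u_j\in T$. Then $\langle t,u_j\rangle\geq1$, so $(-u_j,e_t)\in\gph M$. By \eqref{monotone},
$$f_{n_j}(0,e_t)\leq f_{n_j}(u_j,0)\leq1/j\quad\text{for all }j\in\N.$$
Thus every $f_n$ vanishes at $(0,e_t)$, although $e_t\notin M(0)$. This proves the claim.

Consequently, the constraint $y\in M(u)$ is not equivalent to any countable system of twice Fr\'echet differentiable convex inequalities in $(u,y)$. Moreover, the Lipschitz convex function $d(\cdot,\gph M)$ is not the supremum of a sequence of convex functions of class $F^2$, since such a sequence would be a description of $\gph M$. So the monotone smooth approximation of convex integrands in \cite[Section 4]{GPV} does not extend to arbitrary Hilbert spaces either.
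\end{example}

The second example concerns constraints in a dual space.

\begin{example}[Convex constraints in $\ell_\infty$]
By \cite[Section 3]{GPV}, every nonempty weak$^\ast$-closed convex subset of $\ell_\infty=\ell_1^\ast$ is the set of minimizers of a $C^\infty$ convex function. For norm-closed sets this fails already at order one. Indeed, $\ell_\infty$ contains $\ell_1(\Gamma)$ with $|\Gamma|=\cc$: take the closed linear span of the $\pm1$-valued sequences associated with an independent family of $\cc$ subsets of $\N$. By Remark \ref{RemL1}, this subspace contains a closed convex cone with no description of class $F^1$. A description of this cone in $\ell_\infty$ would restrict to one in the subspace. Hence the cone is not the set of minimizers of any Fr\'echet differentiable convex function on $\ell_\infty$.
\end{example}

\section{Concluding remarks}

In separable spaces, smooth convex representations exist regardless of the geometry of the space. From the density of the continuum on, the geometry decides. Among WCG spaces of such density, $(P_1)$ is equivalent to the Asplund property. Among reflexive spaces of such density, $(P_\infty)$ always fails, while $(P_2)$ holds in $\ell_p(\Gamma)$ for $2<p<\infty$ and fails in Hilbert spaces. The counterexamples are deterministic, so they also limit any extension of the results of \cite{GPV} on random multifunctions to these spaces.

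Several questions are not settled here. Our negative results say nothing about uncountable densities below $\operatorname{non}(\mathcal M)$, if there are any. We do not know whether the assumption on $c_0$ can be removed from Theorem \ref{Main}(d), nor whether $(P_3)$ fails in every reflexive space of density at least $\cc$. Finally, it would be interesting to characterize geometrically the reflexive spaces of such density which have $(P_2)$.

\end{document}
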